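# Neural Sampling without the Neural Computability Condition: K Spiking Neurons with Shaped Linear Synapses Sample Every Positive Distribution on K Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Buesing, Bill, Nessler and Maass proved that $K$ stochastically spiking neurons sample from a positive distribution $p$ on $\{0,1\}^K$ if each membrane potential equals the conditional log-odds of its variable. For neurons that add their rectangular postsynaptic potentials, this neural computability condition confines $p$ to the Boltzmann distributions. Extensions have relied on auxiliary neurons or on nonlinear processing of inputs.

We show that the condition can be dropped if the time course of each postsynaptic potential may be chosen. Every positive $p$ is then sampled exactly by $K$ neurons of the original type that sum their inputs linearly. The construction is explicit and connects only interacting variables. It holds in continuous time and, for sufficiently fine time steps, in discrete time with parallel updates.

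A second construction, in discrete time with sufficiently fine steps, is exact for any fixed sigmoidal activation function and any relative refractory function with values in $[0,1]$. It uses at most $2^K-K-1+K(K-1)$ rectangular synapses. Almost every $p$ requires at least $2^K-K-1$.

## Author Summary

In neural sampling, a neuron represents the value 1 for a short while after each spike. The readout ignores exactly when the spike occurred, but other neurons can respond to this timing. Spike times are therefore hidden variables that cost no additional cells. We prove that, with suitable synaptic time courses and enough temporal precision, they let pairwise connections produce any distribution of binary patterns in which every pattern is possible.

## Introduction

The sampling hypothesis interprets variable neural activity as a sequence of draws from a probability distribution. Buesing et al. [1] gave it a rigorous basis for spiking neurons. Their main theorem states that a network with an absolute refractory period samples from $p$, provided that each neuron computes the conditional log-odds of its variable. With their linear membrane potential, this is possible precisely when $\log p$ has degree at most two. In discrete time, their neurons are updated one after another. For relative refractory mechanisms they proved correctness only for a single neuron with constant input. They treated alpha-shaped postsynaptic potentials (PSPs) by simulation.

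Later work reached larger classes of distributions by adding computational elements. Pecevski et al. [2] handled general graphical models with auxiliary neurons or nonlinear dendrites. In their reduction to a Boltzmann distribution, a factor of order $l>2$ costs $2^l$ auxiliary neurons, and exactness is reached in a limit of infinite weights (see also [3]). Auxiliary circuits likewise implement the higher-order constraints in [4]. The integrate-and-fire implementations of [3,5] are approximate. Habenschuss et al. [6] proved that very general networks have a stationary distribution, but did not prescribe it.

The closest recent result is due to Stewart and Sahani [7]. They extend the theorem of [1] to count distributions with downward-closed support, and obtain a form of relative refractoriness for count-valued targets. Their firing intensity still contains a ratio of target probabilities, which the neuron has to compute.

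Here we show that neither auxiliary neurons nor nonlinear summation are needed for any positive distribution on $\{0,1\}^K$. The resource we use instead is the shape of the PSPs, which in discrete time requires sufficiently fine steps. It is well known that summing out hidden variables creates higher-order interactions [8], and such interactions have been computed for spiking models [9]. To our knowledge, it has not been shown that the spike times of the $K$ visible neurons suffice to prescribe all of them.

Several of our tools come from elsewhere. The description of the sampler by spike times on a circle is from [7], and our Lemma 3 is essentially a case of their Theorem 1. The special role of loops is familiar from high-temperature and loop expansions [10]. Separation of frequencies is the device behind Riesz products [11]. Our second construction uses delay patterns in the spirit of polychronous groups [12].

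We first recall the model. We then treat the absolute refractory period, relative refractory mechanisms and the number of synapses, and give a small example. The proofs are in Methods.

## Results

### Recapitulation of neural sampling

Neuron $k\in\{1,\dots,K\}$ represents the variable $z_k$, with $z_k(t)=1$ exactly when it has fired in $(t-\tau,t]$. Its state $\zeta_k$ is set to $\tau$ by a spike and then decreases at unit speed until it reaches $0$. Thus $z_k=1$ if and only if $\zeta_k>0$. We call $\boldsymbol\zeta=0$ the *rest state*.

A network *samples from $p$* if the following three properties hold:

- The process $\boldsymbol\zeta$ has a unique invariant distribution.
- It converges to this distribution geometrically in total variation from every initial state.
- Under this distribution, $\mathbf z$ has law exactly $p$.

Theorem 1 of [1] obtains sampling from the *neural computability condition* on the membrane potentials,

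$$u_k=\log\frac{p(z_k=1\mid \mathbf z_{\setminus k})}{p(z_k=0\mid \mathbf z_{\setminus k})}.\tag{1}$$

### Networks with shaped postsynaptic potentials

We do not assume (1). We require instead that the membrane potential be a linear sum of PSPs,

$$u_k(t)=b_k+\sum_{i\ne k}\varepsilon_{ki}(t-t_i).\tag{2}$$

Here $t_i$ is the last spike of neuron $i$ strictly before $t$. The kernels $\varepsilon_{ki}$ are bounded and vanish at lags greater than $\tau$. As in [1], a new spike renews the PSP, and there are no self-connections. The linear neurons of [1] use kernels that are constant over the duration of the PSP.

In **discrete time**, $\tau$ is a positive integer and all neurons are updated in parallel. Given the past, they fire independently at step $t$ with probabilities

$$g(\zeta_k(t-1))\,f(u_k(t)).\tag{3}$$

The refractory function $g:\{0,\dots,\tau\}\to[0,1]$ satisfies $g(0)=1$, and the activation function $f$ takes values in $(0,1)$. The neuron of [1] with *absolute refractory period* has $g(0)=g(1)=1$, $g=0$ elsewhere, and $f(u)=\sigma(u-\log\tau)$, where $\sigma(x)=1/(1+e^{-x})$.

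In **continuous time**, $\tau>0$ is real and we consider only the absolute refractory period. A neuron with $\zeta_k=0$ fires with intensity $e^{u_k(t)}/\tau$.

### Neural sampling with an absolute refractory period

Every positive $p$ has a unique expansion

$$\log p(\mathbf z)=\sum_{A\subseteq\{1,\dots,K\}}J_A\prod_{k\in A}z_k .$$

An *edge* is a pair contained in some $A$ with $J_A\neq0$. These pairs form the undirected graphical model of $p$. A *group* is either an edge or a set $A$ with $|A|\ge3$ and $J_A\ne0$.

Choose integers $r\ge2$, $\Delta\ge1$ and a number $J\ge0$ such that every group has at most $r$ elements, every variable lies in at most $\Delta$ groups, and $|J_A|\le J$ whenever $|A|\ge2$. Put

$$n=\lceil 2re^{J}\rceil,\qquad \tau_0=(2n^{\Delta})^{r\Delta}.$$

**Theorem 1.** *Let $p$ be any positive distribution on $\{0,1\}^K$. There are real-analytic 1-periodic functions $\varphi_{ki}$, identically zero unless $\{i,k\}$ is an edge, with $\varphi_{ki}(0)=0$ and $|\varphi_{ki}|\le2\Delta\log n$, such that the following holds. The network of $K$ neurons with absolute refractory period, membrane potential (2), and*

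$$b_k=J_{\{k\}},\qquad \varepsilon_{ki}(s)=\varphi_{ki}(s/\tau)\quad(0\le s\le\tau)$$

*samples from $p$. This holds in continuous time for every $\tau>0$, and in discrete time for every integer $\tau\ge\tau_0$.*

*If each $b_k$ is replaced by $b_k+h_k$ with $h_k\in\mathbb R$, the network samples from the distribution proportional to $p(\mathbf z)\exp(\sum_kh_kz_k)$.*

The proof assigns to each higher-order interaction a loop of connections through its variables. Each connection in the loop carries a periodic waveform. After averaging over spike times, the loop contributes the factor $e^{J_A}$ when all its neurons are active, and the factor $1$ otherwise. Overlapping loops use separated frequencies, so their contributions multiply exactly.

For graphical models of bounded degree and bounded interaction strength, neither $\tau_0$ nor the bound on the PSP amplitudes grows with $K$. The last statement of the theorem gives exact posterior sampling for conditionally independent observations of the variables with log-likelihood ratios $h_k$. The synapses do not have to change with the evidence.

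The kernels can also be built from the additive, alpha-shaped PSPs simulated in [1]. Let $\kappa(s)=\alpha^s-\beta^s$ for $s\ge0$ and $\kappa(s)=0$ for $s<0$, where $0<\beta<\alpha<1$.

**Corollary.** *In discrete time with $\tau\ge\tau_0$, every positive $p$ is sampled exactly by $K$ neurons with absolute refractory period and potentials*

$$u_k(t)=b_k+\sum_{i\ne k}\ \sum_{\text{spikes }t'<t\text{ of }i}\ \sum_{d=0}^{\tau}w_{kid}\,\kappa(t-t'-d),$$

*for suitable real weights $w_{kid}$ that vanish unless $\{i,k\}$ is an edge.*

Superpositions of delayed PSPs were used in [3] to approximate a rectangle. In the Corollary the superposition is exact.

### Variation with a relative refractory mechanism

For a general refractory function, a neuron can fire again while it is active. The invariant distribution behind Theorem 1 is then no longer available. A different construction still gives exact sampling by the whole network.

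A *rectangular synapse* is a summand $w\,\mathbf 1\{s_1\le s\le s_2\}$ of a kernel, with real weight $w$ and integer endpoints.

**Theorem 2.** *Let $p$ be a positive distribution on $\{0,1\}^K$, let $f:\mathbb R\to(0,1)$ be a continuous increasing bijection, and let $d\ge1$ be an integer. There is $\tau_1=\tau_1(p,f,d)$ with the following property. For every integer $\tau\ge\tau_1$ and every $g:\{0,\dots,\tau\}\to[0,1]$ with $g(0)=1$, some discrete-time network (2), (3) of $K$ neurons samples from $p$. Its kernels vanish at lags below $d$, and together they consist of at most*

$$2^K-K-1+K(K-1)$$

*rectangular synapses.*

The number $d$ is a prescribed transmission delay. A shift of the argument of $f$ can be absorbed into the biases, so the theorem covers $\sigma(u-\log\tau)$.

In this network, a spontaneous spike starts a short cascade through neurons of increasing index. The time elapsed in the cascade encodes which neurons have joined it. A linear neuron can therefore join with the correct conditional probability. Mutual inhibition then holds the pattern until it expires. This gives the target up to a small error, which a fixed point argument removes.

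### The number of synapses

The count in Theorem 2 is optimal up to the additive term $K(K-1)$.

**Theorem 3.** *For each integer $\tau\ge1$, fix a refractory function and a locally Lipschitz activation function as in (3). For Lebesgue almost every $p$, every discrete-time network (2), (3) of $K$ such neurons that samples from $p$ has at least $2^K-K-1$ rectangular synapses, whatever the value of $\tau$.*

Each kernel is a sum of $\tau$ one-step synapses. Hence almost every $p$ requires $K(K-1)\tau\ge2^K-K-1$. Some lower bound on $\tau$ in the discrete-time results is therefore unavoidable.

### Demonstration on a ring of four neurons

Take four neurons with absolute refractory period and zero biases, indexed modulo 4. For $0<a<1$ and $0\le s\le\tau$, let

$$\varepsilon_{k+1,k}(s)=\log\Big(1+a\sin\frac{2\pi s}{\tau}\Big),\qquad \varepsilon_{k,k+1}(s)=\log\Big(1-a\sin\frac{2\pi s}{\tau}\Big).$$

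All other kernels are zero. By formula (4) below, every proper subset of the ring has weight $1$, and the full ring has weight $1+2(a/2)^4$. In continuous time, and in discrete time for $\tau\ge3$, the network thus samples from

$$p(\mathbf z)\propto(1+a^4/8)^{z_1z_2z_3z_4}.$$

This is a pure fourth-order interaction, which no Boltzmann distribution on four variables can express.

## Discussion

The restriction of linear sampling networks to Boltzmann distributions comes from the constant time course of their PSPs. With freely shaped PSPs and sufficient temporal resolution, the same $K$ neurons and the same readout reach every positive distribution.

The results concern exactness and size. The required temporal precision can far exceed what is biologically plausible, and we have not optimized $\tau_0$. Kernels may take both signs. We prove geometric convergence, but no bound on the burn-in time that is polynomial in $K$.

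In Theorem 1, evidence enters through the biases, and conditioning on exact values is the limit $h_k\to\pm\infty$ of the stationary laws. Forcing neurons to fire at externally fixed times is a different operation, because it also conditions on the hidden spike times.

The networks of Theorem 2 are fully connected, and we do not claim the inference property for them. That theorem keeps the shape of $f$ fixed as $\tau$ grows. It therefore does not cover the $\tau$-dependent activation function introduced in equation (11) of [1] for local correctness. It shows that global correctness can be achieved with the original sigmoid.

## Methods

### Mathematical details

**Notation.** We identify $\mathbf z$ with the set $S=\{k:z_k=1\}$. For a function of $x=(x_k)_{k\in S}$, the bracket $\langle\cdot\rangle$ denotes its mean over $[0,1]^S$ in continuous time, and over $\{1/\tau,2/\tau,\dots,1\}^S$ in discrete time.

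**Lemma 1.** *Each network defined by (2) and the firing rules above has a unique invariant distribution, and converges to it geometrically in total variation from every initial state.*

*Proof.* The potentials are bounded, and in discrete time they take finitely many values. So the probability that no neuron fires during a period of length $\tau$ is bounded below by a positive constant, uniformly in the initial state. After such a period the network is at rest. This is Doeblin's condition, which implies the claim. ∎

It remains in each case to identify the stationary law of $\mathbf z$.

### Details to neural sampling with an absolute refractory period

Let $\Psi_{ki}$ be positive, continuous, 1-periodic functions with

$$\Psi_{ki}(x)=\Psi_{ik}(-x),\qquad\Psi_{ki}(0)=1.$$

Take $\varepsilon_{ki}(s)=\log\Psi_{ki}(s/\tau)$ for $0\le s\le\tau$, and define

$$\Omega_S(x)=\prod_{i,k\in S,\ i<k}\Psi_{ki}(x_k-x_i).$$

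This function is unchanged by a common shift of its arguments. The next two lemmata show that the stationary probability of $S$ is proportional to

$$\exp\Big(\sum_{k\in S}b_k\Big)\,\langle\Omega_S\rangle.\tag{4}$$

**Lemma 2.** *In discrete time, the following weight is invariant:*

$$\omega(\boldsymbol\zeta)=\Omega_S(\boldsymbol\zeta/\tau)\prod_{k\in S}\frac{e^{b_k}}{\tau},\qquad S=\{k:\zeta_k>0\}.$$

*Proof.* Fix a new state $\boldsymbol\zeta'$. Let $B=\{k:\zeta'_k=\tau\}$ and $R=\{i:0<\zeta'_i<\tau\}$. The possible predecessors $\boldsymbol\zeta$ have $\zeta_i=\zeta_i'+1$ on $R$ and $\zeta_k\in\{0,1\}$ off $R$. They are indexed by the set $H\subseteq R^c$ on which $\zeta_k=1$.

Let $\omega_R$ be the weight of the state that agrees with $\boldsymbol\zeta'$ on $R$ and is zero elsewhere. For $k\notin R$ put

$$\lambda_k=\frac{e^{b_k}}\tau\prod_{i\in R}\Psi_{ki}(-\zeta_i'/\tau).$$

Shift invariance, periodicity and $\Psi_{ki}(0)=1$ give

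$$\omega(\boldsymbol\zeta)=\omega_R\prod_{k\in H}\lambda_k,\qquad \omega(\boldsymbol\zeta')=\omega_R\prod_{k\in B}\lambda_k .$$

At the update, a neuron $i\in R$ has lag $\tau-\zeta'_i$. A neuron in $H$ has lag $\tau$ and contributes nothing. Hence $e^{u_k}/\tau=\lambda_k$ for $k\notin R$, and the transition probability is

$$\frac{\prod_{k\in B}\lambda_k}{\prod_{k\notin R}(1+\lambda_k)},$$

independently of $H$. The weights of the predecessors sum to $\omega_R\prod_{k\notin R}(1+\lambda_k)$. The total flow into $\boldsymbol\zeta'$ is therefore $\omega(\boldsymbol\zeta')$. ∎

**Lemma 3.** *In continuous time, rescale so that $\tau=1$. The measure with Lebesgue density $\omega=\exp(\sum_{k\in S}b_k)\,\Omega_S(\boldsymbol\zeta)$ on each component $(0,1]^S$ is invariant.*

*Proof.* By shift invariance, we may evaluate $\Omega_S$ at the last spike times $t_i$ of the active neurons. An inactive neuron $k$ has intensity

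$$\lambda_k(t)=e^{b_k}\prod_{i\in S}\Psi_{ki}(t-t_i).$$

This is the factor by which $\omega$ changes when $k$ is added with spike time $t$. By periodicity, it is also the factor for spike time $t-1$. Along a path, the weight $\omega_t$ is thus multiplied by $\lambda_k(t-)$ at a spike of $k$, and divided by $\lambda_k(t+)$ when the active period of $k$ ends. It is constant between these events.

Let $\Lambda(t)$ be the sum of $\lambda_k(t)$ over inactive neurons. Start from the measure $\omega$ and fix $T>0$. A path is specified by its spikes in $(-1,T]$. Its density with respect to Lebesgue measure on these spike times is

$$\omega_0\prod_{\text{spikes in }(0,T]}\lambda_k(t-)\;e^{-\int_0^T\Lambda}
=\omega_T\prod_{\text{ends in }(0,T]}\lambda_k(t+)\;e^{-\int_0^T\Lambda}.$$

Given the state at $T$, the factor following $\omega_T$ is the path density of a process running backwards from $T$ to $0$. In that process an inactive neuron $k$ becomes active with intensity $\lambda_k$ and stays active for one time unit. The intensities are bounded, so this density integrates to one. The state at $T$ therefore has density $\omega$. ∎

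We now design the functions $\Psi_{ki}$. We use the Fejér kernel

$$F_n(x)=\sum_{|m|<n}\Big(1-\frac{|m|}n\Big)e^{2\pi\mathrm imx}=\frac1n\Big|\sum_{m=0}^{n-1}e^{2\pi\mathrm imx}\Big|^2 .$$

It has integral $1$ over a period and satisfies $0\le F_n\le n=F_n(0)$.

**Lemma 4.** *Let $A=\{k_1,\dots,k_l\}$ be a group with $l\ge3$, and put $k_0=k_l$. There are trigonometric polynomials $\psi_1,\dots,\psi_l$ of degree less than $n$, with values in $[1/n,n]$, such that for $E\subseteq\{1,\dots,l\}$,*

$$\int_{[0,1]^A}\prod_{j\in E}\psi_j(x_{k_j}-x_{k_{j-1}})\,dx=
\begin{cases}e^{J_A}&\text{if }E=\{1,\dots,l\},\\1&\text{otherwise.}\end{cases}$$

*Proof.* Let $\psi_j(x)=1-a+aF_n(x-s_j)$, with $a\in(0,1)$ to be chosen. Take all $s_j=0$, except that $s_1=1/2$ when $J_A<0$.

A proper subset of the loop is a union of paths. Integrating out end vertices one at a time gives $1$. For the full loop, only terms with the same frequency on every connection survive. The integral is then $1+a^l(\Phi-1)$, where

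$$\Phi=c_0+2\sum_{m\ge1}(\operatorname{sign}J_A)^mc_m,\qquad c_m=\max(1-m/n,0)^l .$$

If $J_A>0$, the trapezoid rule for a convex function gives

$$\Phi\ge\frac{2n}{l+1}\ge\frac nr\ge2e^{J_A}.$$

If $J_A<0$, then $\Phi$ is the sum of the second differences $c_m-2c_{m+1}+c_{m+2}$ over even $m\ge0$. These differences are nonnegative for all $m\ge0$, and their sum over all $m\ge0$ is $c_0-c_1$. Hence

$$0\le\Phi\le c_0-c_1\le l/n\le e^{J_A}/2 .$$

In both cases, $a^l=(e^{J_A}-1)/(\Phi-1)$ defines $a\in(0,1)$ and gives the required integral. Moreover $1-a^l\ge e^{-J}/2$. Thus $1-a\ge(1-a^l)/l\ge1/n$, which yields the bounds on $\psi_j$. ∎

We call these $\psi_j$ the *waveforms* of $A$, and attach $\psi_j$ to the ordered pair $(k_j,k_{j-1})$. Each edge receives one further waveform, attached to either of its orientations.

**Lemma 5.** *Let $N=n^\Delta$. For each edge $G$ there is a trigonometric polynomial $\psi_G$ of degree less than $N$, with integral $e^{J_G}$ and values in $[(nN)^{-1},nN]$, such that the product at $0$ of all waveforms attached to this edge equals $1$.*

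*Proof.* Let $\gamma$ be $e^{-J_G}$ divided by the product at $0$ of the loop waveforms on $G$. There are at most $\Delta-1$ of these, and $e^J\le n/4$. Hence $1/N\le\gamma\le N/4$. Define

$$\chi(x)=\begin{cases}1+\dfrac{\gamma-1}{N-1}\,(F_N(x)-1)&\text{if }\gamma\ge1,\\[2mm]1-(1-\gamma)\cos2\pi x&\text{if }\gamma<1.\end{cases}$$

Then $\chi$ has integral $1$, takes values in $[1/N,N]$, and satisfies $\chi(0)=\gamma$. Take $\psi_G=e^{J_G}\chi$. ∎

**Proof of Theorem 1.** Each group meets at most $r(\Delta-1)$ other groups. Greedy coloring gives colors $c(G)\in\{0,\dots,r\Delta-1\}$ such that intersecting groups have different colors. Put $M=2N$, so that $\tau_0=M^{r\Delta}$.

A waveform $\psi$ of a group $G$, attached to $(k,i)$, contributes the factor $\psi(M^{c(G)}x)$ to $\Psi_{ki}(x)$ and the factor $\psi(-M^{c(G)}x)$ to $\Psi_{ik}(x)$. Let each $\Psi_{ki}$ be the product of its factors, with the empty product equal to $1$. Set $\varphi_{ki}=\log\Psi_{ki}$.

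These functions are real-analytic and have the required symmetry. Lemma 5 gives $\Psi_{ki}(0)=1$. The bounds in Lemmata 4 and 5 give

$$|\varphi_{ki}|\le(\Delta-1)\log n+\log(nN)=2\Delta\log n .$$

Fix $S$. Let $P_G(x)$ be the product of $\psi(x_k-x_i)$ over those waveforms of $G$ whose pair $(k,i)$ lies in $S$. Then

$$\Omega_S(x)=\prod_GP_G(M^{c(G)}x).$$

The trigonometric polynomial $P_G$ involves only variables in $G\cap S$ and has degree at most $M-1$ in each. By Lemmata 4 and 5, its constant term is $e^{J_G}$ if $G\subseteq S$, and $1$ otherwise.

Expand the product. A term selects a frequency vector $m_G$ from each $P_G$, and its frequency in $x_k$ is

$$\sum_{G\ni k}m_{G,k}M^{c(G)}.$$

The colors in this sum are distinct and $|m_{G,k}|\le M-1$. The sum therefore has absolute value less than $\tau_0$. It vanishes only if all $m_{G,k}$ vanish, since otherwise the nonzero coefficient of lowest color would be divisible by $M$.

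In continuous time, a term with a nonzero frequency has mean zero. In discrete time with $\tau\ge\tau_0$ the same holds, because no nonzero frequency is a multiple of $\tau$. Only the product of the constant terms survives:

$$\langle\Omega_S\rangle=\exp\Big(\sum_{G\subseteq S}J_G\Big).$$

With $b_k=J_{\{k\}}+h_k$, formula (4) is thus proportional to $p(S)\exp(\sum_{k\in S}h_k)$. Lemma 1 completes the proof. ∎

**Proof of the Corollary.** The kernels of Theorem 1 are supported on the lags $1,\dots,\tau-1$, and successive spikes of a neuron are at least $\tau$ apart. Summing a kernel over all earlier spikes therefore gives the same value as using only the last spike.

The generating function of $\kappa$ is $(\alpha-\beta)y/((1-\alpha y)(1-\beta y))$. Define the weights by the polynomial identity

$$\sum_{d=0}^\tau w_{kid}\,y^d=\frac{(1-\alpha y)(1-\beta y)}{\alpha-\beta}\sum_{s=1}^{\tau-1}\varepsilon_{ki}(s)\,y^{s-1}.$$

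Then $\sum_dw_{kid}\,\kappa(s-d)=\varepsilon_{ki}(s)$ for all $s\ge1$. The potentials coincide with those of Theorem 1. ∎

### Details to neural sampling with a relative refractory mechanism

Let $\delta=\frac12\min_Sp(S)$, and let $Q$ be the set of probability vectors $q$ with $\|q-p\|_\infty\le\delta$. It is compact and convex, and all its vectors have entries at least $\delta$. We construct a network for each $q\in Q$.

Asymptotic notation refers to $\tau\to\infty$ with $p,f,d$ fixed. All estimates are uniform in $q\in Q$ and in $g$. The letter $c$ denotes positive constants with the same uniformity.

**Biases.** Consider an isolated neuron that has just fired and whose firing probability is $g(\zeta)\rho$. Put

$$v(\rho)=\prod_{\zeta=1}^\tau(1-g(\zeta)\rho),\qquad D(\rho)=\sum_{s=1}^\tau\prod_{\zeta=s+1}^\tau(1-g(\zeta)\rho).$$

Here $v$ is the probability that it reaches rest before firing again, and $D$ is the mean time until one of these two events. The quotient

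$$\frac{v(\rho)}{D(\rho)}=\Big(\sum_{s=1}^\tau\prod_{\zeta=1}^s(1-g(\zeta)\rho)^{-1}\Big)^{-1}$$

is continuous and nonincreasing on $[0,1)$, and is at most $1/\tau$.

Let $R_i$ be the sum of $q(S)$ over sets with $\min S=i$ and $|S|\ge2$. For $\tau>1/\delta$, the equation

$$q(\emptyset)\,\rho_i=\frac{R_i}\tau+q(\{i\})\frac{v(\rho_i)}{D(\rho_i)}\tag{5}$$

has a unique solution $\rho_i\in(0,1/(\delta\tau)]$. Indeed, the left side minus the right side is strictly increasing, negative at $0$, and nonnegative at $1/(\delta\tau)$. The solution is continuous in $q$.

Set $b_i=f^{-1}(\rho_i)$, so that $b_i\to-\infty$. Write $v_i=v(\rho_i)$ and $D_i=D(\rho_i)$. Then $v_i\ge c$ and $c\tau\le D_i\le\tau$.

**Cascade probabilities.** Put $y_i=R_i/\tau+q(\{i\})/D_i$, which is of order $1/\tau$. On the sets with minimum $i$, define a probability distribution by

$$\mu_i(\{i\})=\frac{q(\{i\})}{D_iy_i},\qquad \mu_i(S)=\frac{q(S)}{\tau y_i}\quad(|S|\ge2).\tag{6}$$

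All these probabilities are at least $c$.

Let $|I|\ge2$, with $i=\min I$ and $j=\max I$. Define $\eta(I)$ as the probability under $\mu_i$ that $j\in S$, given $S\cap\{1,\dots,j-1\}=I\setminus\{j\}$. Then $c\le\eta(I)\le1-c$, so $U(I)=f^{-1}(\eta(I))$ is $O(1)$.

**Kernels.** For $i<j$ and for $|I|\ge3$, respectively, define

$$w(\{i,j\})=U(\{i,j\})-b_j,\qquad w(I)=U(I)-U(I\setminus\{\min I\}).$$

The weights of the second kind are $O(1)$. For $|I|\ge2$ define the lag

$$\ell(I)=d\sum_{k\in I,\ k>\min I}2^k .$$

All these lags are less than $C=d\,2^{K+1}$, and different sets with the same minimum have different lags. Assume $\tau>C$ and put

$$\varepsilon_{ji}(s)=\begin{cases}w(I)&\text{if }s=\ell(I)\text{ for a set with }\min I=i,\ \max I=j,\\-L&\text{for all other }s\in\{d,\dots,\tau\},\\0&\text{otherwise.}\end{cases}$$

We call the values in the first line *pulses*, and those with $|I|=2$ *pair pulses*. Choose $L>0$, independently of $q$, so that

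$$f\big(b_j-L+K\max_I|w(I)|\big)\le\tau^{-2}\qquad\text{for all }j\text{ and all }q\in Q.$$

A neuron whose potential contains a term $-L$ is called *inhibited*. It fires with probability at most $\tau^{-2}$.

The network has one rectangular synapse of weight $-L$ for each ordered pair, and one one-step synapse of weight $w(I)+L$ for each $I$. This is the count in Theorem 2. All parameters are continuous in $q$.

We realize the dynamics with independent uniform variables $X_k(t)$ on $[0,1]$. Neuron $k$ fires when $X_k(t)$ is below its firing probability.

**Lemma 6.** *From every state, the expected time to reach rest is $O(\tau)$.*

*Proof.* Suppose no neuron of index below $j$ has fired during the last $C$ steps. Then all inputs to $j$ are nonpositive, and $j$ fires with probability at most $1/(\delta\tau)$.

Consider the event that all $X_k(t)$ exceed $1/(\delta\tau)$ during the next $KC+\tau$ steps. Its probability is at least $c$. On this event, induction on $j$ shows that neuron $j$ does not fire after step $(j-1)C$ of the block. The network is thus at rest at the end of the block. Repeating over successive blocks proves the claim. ∎

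Let $e_i$ be the state with $\zeta_i=\tau$ and all other coordinates zero. For $S\ne\emptyset$, let $V_i(S)$ be the expected number of steps spent in the pattern $S$, starting from $e_i$, before rest is reached.

**Lemma 7.** *For every nonempty $S$,*

$$\rho_iV_i(S)=\mathbf 1\{\min S=i\}\,\frac{q(S)}{q(\emptyset)}+o(1).$$

*Proof.* Start from $e_i$ at time $0$. If the most recent spike came from neuron $m$ at time $t_m$, call $t_m+d2^j$ the *slot* of neuron $j>m$. A spike is *regular* in two cases:

- It occurs in the slot of the firing neuron.
- It is a second spike of $i$ at a time in $(C,\tau]$, and no other neuron has fired before.

An *episode* ends at rest, at a spike of the second kind, or at an irregular spike, whichever comes first. We show that irregular spikes have total probability $o(1)$.

*Steps $t\le C$.* Suppose that all spikes after the initial one have been regular so far. The neurons that have fired form a set $P=\{i=i_1<\dots<i_m\}$, with spike times

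$$t_{i_a}=d\,(2^{i_2}+\dots+2^{i_a}).$$

If $t$ is the slot of $j$, then the lag from $i_a$ is $\ell(\{i_a,\dots,i_m,j\})$. The potential telescopes:

$$u_j=b_j+\sum_{a=1}^mw(\{i_a,\dots,i_m,j\})=U(P\cup\{j\}).$$

Since $\zeta_j=0$, neuron $j$ fires with probability exactly $\eta(P\cup\{j\})$.

Now suppose that $t$ is not the slot of $j$. If $j$ receives no pair pulse, then $u_j\le b_j+O(1)$, and its firing probability is $o(1)$.

If instead $j$ receives a pair pulse from $i_a$, then $t=t_{i_a}+d2^j$, and $a<m$ because $t$ is not its slot. Neuron $i_{a+1}$ fired before $t$, so $i_{a+1}<j$. Its lag is

$$d\,(2^j-2^{i_{a+1}})\in[d,\,d2^j).$$

Every pulse onto $j$ has lag at least $d2^j$. Hence $i_{a+1}$ inhibits $j$.

There are only $KC$ pairs of a neuron and a step to consider. An irregular spike up to time $C$ therefore has probability $o(1)$.

*Steps $t>C$.* The arrival time of a pulse is a sum of terms $d2^k$ with distinct $k\le K$, so it is less than $C$. For $C<t\le\tau$, each member of $P$ has lag in $[d,\tau]$ and inhibits every other neuron.

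If $|P|\ge2$, all neurons are inhibited during these steps. If $P=\{i\}$, all except $i$ are inhibited, and $i$ fires with probability $g(\zeta_i)\rho_i$. Irregular spikes in these steps have total probability at most $K/\tau$.

For $\tau<t\le\tau+C$, all inputs are nonpositive, so any spike has total probability $O(1/\tau)$. The episode is over by time $\tau+C$.

*Occupation times.* Using the same variables $X_k(t)$, compare the episode with one in which irregular spikes are suppressed. The two agree with probability $1-o(1)$.

In the modified episode, the neurons $i+1,\dots,K$ each receive exactly one slot, in this order. By the chain rule, the final set $P$ has law $\mu_i$.

- If $|P|\ge2$, the network spends $\tau-O(1)$ steps in $P$ and $O(1)$ steps in other patterns. It then reaches rest.
- If $P=\{i\}$, neuron $i$ behaves like an isolated neuron, except that it cannot fire in the first $C$ steps. This exception matters with probability $O(1/\tau)$. The episode thus has mean length $D_i+O(1)$. It ends in $e_i$ with probability $1-v_i+o(1)$, and otherwise at rest.

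By Lemma 6, episodes with an irregular spike contribute $o(\tau)$ to $V_i(S)$, including the time needed afterwards to reach rest. Also $V_i(S)=O(\tau)$. The strong Markov property and (6) now give

$$V_i(S)=\mathbf 1\{\min S=i\}\frac{q(S)}{y_i}+\mu_i(\{i\})(1-v_i)V_i(S)+o(\tau).$$

By (5), (6) and the definition of $y_i$,

$$1-\mu_i(\{i\})(1-v_i)=\frac{q(\emptyset)\rho_i}{y_i}.$$

This number is at least $v_i\ge c$. Solving for $V_i(S)$ and multiplying by $\rho_i=O(1/\tau)$ proves the lemma. ∎

**Proof of Theorem 2.** Let $\Gamma(q)$ be the stationary law of $\mathbf z$ in the network built from $q$. The chain is finite, its transition matrix is continuous in $q$, and its invariant distribution is unique by Lemma 1. Hence $\Gamma$ is continuous.

From rest, the next state is $e_i$ with probability $\rho_i+O(\tau^{-2})$. Two or more neurons fire with probability $O(\tau^{-2})$. The pattern $\emptyset$ occurs only at rest. So for $S\neq\emptyset$, the ratio $\Gamma(q)(S)/\Gamma(q)(\emptyset)$ is the expected time spent in $S$ between successive visits to rest. Lemmata 6 and 7 yield

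$$\frac{\Gamma(q)(S)}{\Gamma(q)(\emptyset)}=\sum_i\rho_iV_i(S)+O(1/\tau)=\frac{q(S)}{q(\emptyset)}+o(1).$$

After normalization, $\Gamma(q)=q+o(1)$, uniformly in $q$ and $g$.

Choose $\tau_1$ so that $\|\Gamma(q)-q\|_\infty\le\delta$ for all $\tau\ge\tau_1$, all $q\in Q$ and all $g$. Then

$$q\longmapsto p+q-\Gamma(q)$$

is a continuous map of $Q$ into itself. By Brouwer's theorem it has a fixed point $q^*$. This point satisfies $\Gamma(q^*)=p$, so the network built from $q^*$ samples from $p$. ∎

### Details to the number of synapses

**Proof of Theorem 3.** An architecture specifies $\tau$, a number $m$ of synapses, and the neurons and endpoints of each synapse. There are countably many architectures. Each has $m+K$ real parameters, namely its weights and biases.

The transition matrix $T$ is locally Lipschitz in these parameters. By Lemma 1 its invariant row vector $\pi$ is unique. Consequently $\mathrm{Id}-T+\mathbf E$ is invertible, where $\mathbf E$ is the matrix of ones, and

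$$\pi=(1,\dots,1)(\mathrm{Id}-T+\mathbf E)^{-1}.$$

The stationary law of $\mathbf z$ is therefore a locally Lipschitz map from $\mathbb R^{m+K}$ into a simplex of dimension $2^K-1$. If $m<2^K-K-1$, the domain has smaller dimension and the image has Lebesgue measure zero. The union over all such architectures also has measure zero. ∎
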